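# LIMITS OF FAST OPTIMUM INTEGER BIT LOADING WHEN SUBCHANNEL WIDTHS ARE POWERS OF TWO

Claude

*Autonomous unpublished manuscript*

**Abstract–** Hatam and Masnadi-Shirazi compute the minimum-power integer bit loading of $N$ equally wide subcarriers in $O(N)$ operations. This paper determines how far that result extends when the widths are powers of two between $1$ and $W$, taking $K$ distinct values. For the exponential power law and a bounded number of bits per subchannel, the worst-case complexity is $\Theta(N\min\{K,\log N,\log(2+W/N)\})$. The lower bound holds for algebraic computation trees, and for bounded-error randomized decision trees that read signs and floors of separable analytic functions of the gains. General convex power curves, accessed through their values and Lagrangian minimizers, are also treated. If the bit caps sum to $n$, then $O(W^\alpha N\log^2(2n))$ queries suffice, where $\alpha=\log_4(1+\sqrt2)=0.6357\ldots$. This exponent is optimal. With one subchannel of each width $1,2,4,\dots,W$ and $n=O(W)$, even a randomized algorithm needs $\frac23W^\alpha-1$ queries.

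**Keywords–** Optimum bit loading, mixed numerology, subband bit allocation, coin collector's problem, lower bounds

## 1. INTRODUCTION

A multicarrier transmitter saves power by matching the constellation of each subchannel to its gain. In classical OFDM all subchannels have the same width. In mixed-numerology OFDM and in wavelet systems the widths differ by powers of two, so one more bit per symbol adds different amounts to the total rate on different subchannels. This paper studies the cost of finding the exact integer optimum in such systems.

In [1], Hatam and Masnadi-Shirazi solve the equal-width problem for the exponential power law in $O(N)$ operations, whatever the target rate and the bit caps. They minimize the Lagrangian in closed form and use selection in place of sorting. An earlier linear-time method is due to Campello [2]. For equal widths and arbitrary convex curves, $O(N\log(2+B/N))$ evaluations suffice at target rate $B$ [3]. In [4], the authors of [1] apply their analytical approach to wavelet subband coding.

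When the widths are powers of two and each subchannel carries at most one bit, bit loading is the coin collector's problem of Larmore and Hirschberg [5]. This is a knapsack problem with divisible sizes [6, 7]. The algorithms of [5, 6] sort their input and take $O(N\log N)$ operations.

The closest complexity results concern Huffman codes. In [8], Belal and Elmasry show that verifying an optimal code on $n$ symbols takes $\Omega(n\log n)$ operations. In [9], they construct a code with $k$ distinct lengths in $O(kn)$ operations. Partial sorting is also exploited in [10].

In this paper two questions raised by the method of [1] are answered.

- *When can selection still replace sorting?* For the exponential law, in the models of section 2, linear worst-case complexity is possible exactly when $\min\{K,W/N\}$ is bounded. For bounded bit caps the complexity is determined up to a constant factor for all $N$, $K$ and $W$.
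- *Is a closed-form Lagrangian minimizer enough for a fast exact method?* For general convex curves with large bit caps it is not. On the octave-band plan $1,2,\dots,2^{N-1}$, with caps up to $2^{N+1}$, the number of queries required is $(1+\sqrt2)^{N/2}$ up to a factor polynomial in $N$.

In section 2 the problem and the models of computation are defined. Section 3 collects standard tools. The results are stated in section 4 and compared with earlier work in subsection 4-c. Section 5 gives a small example. All proofs are in Appendix A.

## 2. OPTIMUM BIT LOADING

Subchannel $i$ has width $w_i\in\{1,2,4,\dots,W\}$, where $W=2^L$. It has an integer cap $u_i\ge1$ and an increasing convex power curve $P_i$ with $P_i(0)=0$. The problem is

$$\text{Minimize }\sum_{i=1}^N P_i(b_i)\quad\text{subject to}\quad\sum_{i=1}^N w_ib_i=B,\qquad b_i\in\{0,1,\dots,u_i\}.\tag{1}$$

The subchannels are listed in order of width, $K$ is the number of distinct widths, and $n=\sum_iu_i$. The widths, the caps and $B$ are known. Arithmetic operations and comparisons have unit cost, and logarithms are to base 2.

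In the **general problem** the curves are unknown. A *query* names one subchannel $i$. It asks either for a value $P_i(b)$ or, for a chosen $\lambda$, for the set of minimizers of $P_i(b)+\lambda w_ib$. The second kind of query returns the quantity that [1] obtains analytically.

In the **exponential problem**, as in [1], the gap approximation gives

$$P_i(b)=w_iC_i(2^b-1).\tag{2}$$

The input is $\mathbf C=(C_1,\dots,C_N)\in(0,\infty)^N$. Lower bounds for this problem are proved in two models.

1. An *algebraic computation tree* uses $+,-,\times,\div$, square roots and sign tests. Its cost is its depth.
2. In a *separable decision tree*, each node specifies a function $f(\mathbf C)=\sum_i\psi_i(C_i)$, with every $\psi_i$ real-analytic on $(0,\infty)$. The node branches on the sign of $f$ or on the integer $\lfloor f\rfloor$. Each leaf names a loading. A randomized algorithm is a distribution on countably many such trees that is correct with probability at least $2/3$ on every input. Its cost is the largest depth.

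The second model charges nothing for sums, logarithms or powers. It contains the method of [1], whose comparisons and floors are applied to affine functions of the numbers $\log C_i$.

## 3. DISCRETE OPTIMIZATION TOOLS

### a) Bits as items

Regard the $j$th bit of subchannel $i$ as an *item* of width $w_i$ and cost $P_i(j)-P_i(j-1)$. Its *slope* is its cost divided by its width. By convexity, (1) is equivalent to choosing a cheapest set of items of total width $B$.

Order the items by slope, breaking ties by $(i,j)$. For a power of two $w$, the *$w$-layout* places the items of width at most $w$ in this order along the real line, as adjacent half-open intervals starting at $0$. An item occupying $[a,a+v)$ *lies before* $y$ if $a+v\le y$.

Let $F(w,y)$ be the least cost of a set of these items with total width $y$, or $\infty$ if there is no such set. We call $y$ a *target*. The optimum of (1) is $F(W,B)$. Also $F(\frac12,0)=0$, and $F(\frac12,y)=\infty$ for $y\ne0$.

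### b) Exchange properties

The next two lemmas are exchange arguments of a standard kind; compare [5, 7, 11].

**Lemma 1:** Suppose that $m$ items of width $w$, of total cost $c$, lie before $y$ in the $w$-layout. Then

$$F(w,y)=c+\min\{F(w/2,\,y-mw),\ \ c'+F(w/2,\,y-(m+1)w)\}.\tag{3}$$

The second term is present only if $y$ belongs to an item of width $w$, and $c'$ is the cost of that item.

**Lemma 2:** For each width $v\le w$, keep the last $2w/v$ items of width $v$ that lie before $y$ and the first $2w/v$ that do not, or as many as exist. Forcing all earlier items of that width into the solution and discarding all later ones does not change $F(w,y)$. Fewer than $8w$ items are kept.

### c) Selection and sorting

Selection takes linear time [12]. By repeated halving, the item containing a given point of a layout can therefore be found in linear time. Likewise, $n$ items can be split at $q\ge2$ prescribed ranks in time $O(n\log q)$. The Package-Merge algorithm [5] computes $F(W,B)$ and an optimal set in time $O(n\log n)$.

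### d) Counting components

Ben-Or [13] proved that there are absolute constants $c_1,c_2>0$ with the following property. An algebraic computation tree deciding membership in a subset of $\mathbb R^d$ with $M$ connected components has depth at least $c_1\log M-c_2d$.

## 4. SOLVING THE PROBLEM

### a) General convex curves

Apply (3) for $w=W,W/2,\dots,1$, merging equal targets after each step. A step can double the number of targets, so the obvious bound on their number is of order $W$. The true growth rate is smaller.

**Some definitions:** Let

$$\rho=\sqrt{1+\sqrt2}=1.5537\ldots,\qquad \alpha=\log\rho=0.6357\ldots,$$

so that $\rho^4=2\rho^2+1$. For finite sets $S,I\subset\mathbb Z$, define

$$\varphi_I(t)=t-|\{i\in I:i<t\}|,\qquad R_I(S)=\varphi_I(S)\cup\big(\varphi_I(S\cap I)-1\big).$$

At width $w$, all targets lie on the grid $y_0+w\mathbb Z$, where $y_0=B\bmod w$. Each item of width $w$ contains exactly one grid point. Let $I$ be the set of indices of the grid points covered in this way.

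For the target with index $t$, the number $m$ in (3) is $|\{i\in I:i<t\}|$. Hence (3) replaces the index set $S$ of the targets by $R_I(S)$. Passing to the grid of spacing $w/2$ then doubles all indices and adds a constant.

**Lemma 3:** Let $X_0$ consist of one integer, and let $X_{j+1}=R_{I_j}(2X_j+c_j)$ for finite sets $I_j\subset\mathbb Z$ and integers $c_j$.

a) Always $|X_j|\le\frac32\rho^j$. In particular, $j$ steps of (3) leave at most $\frac32\rho^j$ distinct targets.

b) For $X_0=\{1\}$ and $c_j=0$, there are nonempty sets $I_j\subseteq2X_j$ such that $|X_j|\ge\rho^j$ for all $j$.

The growth in part b) can be realized by convex curves for which every target leads to an optimal loading. It therefore limits every algorithm.

**Theorem 1:**

a) The general problem can be solved deterministically with $O(W^\alpha N\log^2(2n))$ queries and operations.

b) Take one subchannel of each width $1,2,\dots,W$, and let $B=2W$. There are caps $u_i\le4W$ with $n=O(W)$ for which the following holds. Every randomized algorithm that solves the general problem with probability at least $2/3$ makes at least $\frac23W^\alpha-1$ queries in the worst case.

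On the instances of part b), the two bounds differ by a factor $O(N^3)$, where $N=1+\log W$.

### b) The exponential law

Since $\frac32\rho^2<4$, two steps of (3) leave at most three targets. Meanwhile the number of items kept by Lemma 2 shrinks by a factor of four. This gives an algorithm that does no sorting.

**Algorithm 1: Solving an instance with target $y$ and widths at most $w$**

*Step 1-* Reduce the instance to fewer than $8w$ items by Lemma 2, using selection. If $w\le2$, solve it directly and return.

*Step 2-* Apply (3) at widths $w$ and $w/2$, and merge equal targets.

*Step 3-* Solve the at most three resulting instances recursively, and return the best combination.

Put

$$\mu=\min\{K,\ \log N,\ \log(2+W/N)\},\qquad N\ge2.$$

**Theorem 2:**

a) If the costs of the $n$ items are listed, Algorithm 1 solves (1) in $O(n+W)$ operations.

b) If the caps are bounded by a constant, the exponential problem can be solved deterministically in $O(N\mu)$ operations. All tests are linear in $\mathbf C$.

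c) Suppose that logarithms, floors and powers of two have unit cost, as in [1]. Then for arbitrary caps and $B$, the exponential problem can be solved in $O(\min\{N+W,\,2^KN\})$ operations.

The matching lower bound rests on the following instance. Let $r=2^D$ and $s=r-1$, and let $g\ge32$ be a power of two. Set $B=g(4^D-1)/3$, allow any caps $u_i\ge1$, and use three kinds of subchannel.

- There are $gs$ *free* subchannels of width 1, with parameters $x_i\in[0,r]$.
- For $0\le j<D$ and $1\le k<2^{D-j}$, there is one *wide* subchannel of width $4^jg$ with fixed parameter $x_i=2^jk$.
- There may be any number of *padding* subchannels of width 1 with $C_i=2$.

The free and wide subchannels have $C_i=1+\eta x_i$, where $0<\eta<1/(rB)$. Write $T(k)=k(k+1)/2$ and

$$\delta_t(\mathbf x)=(\text{sum of the }gt\text{ smallest free parameters})-gT(t),\qquad0\le t\le s.$$

**Lemma 4:** The minimum power of this instance is

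$$B+\eta\Big(g\,\frac{8^D-1}{7}+\min_t\delta_t(\mathbf x)\Big).$$

Every optimal loading uses exactly $gt$ free subchannels, for some $t$ that minimizes $\delta_t(\mathbf x)$.

Thus only $D+1$ distinct widths are enough to make $2^D$ sums of order statistics compete.

**Theorem 3:** For all $N\ge2$, $K$ and $W$, there are a target $B$ and $N$ widths, taking at most $K$ values and none exceeding $W$, with the following property. For any caps $u_i\ge1$, the exponential problem has cost $\Omega(N\mu)$, both for algebraic computation trees and for randomized separable decision trees.

**Corollary 1:** Consider the worst case over systems with $N$ subchannels, at most $K$ distinct widths, and no width above $W$. For bounded caps, the exponential problem has complexity $\Theta(N\mu)$ in both models. For arbitrary caps, separable decision trees achieve $O(N)$ as $N\to\infty$ if and only if $\min\{K,W/N\}$ stays bounded.

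### c) Comparison with the existing algorithms

1. For $K=1$, Theorem 2c) is the result of [1]. The linear bound survives any number of distinct widths as long as $W=O(N)$.
2. With $u_i=1$, Corollary 1 gives the complexity of the coin collector's problem. The $O(N\log N)$ bound of [5, 6] is optimal when $K\ge\log N$ and $W\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$. It is improved whenever $\mu=o(\log N)$.
3. The bound $O(NK)$ is the counterpart of the Huffman bound in [9], and it uses partial sorting as in [9, 10]. The lower bound of [8] does not yield Theorem 3 through the reduction of [5], which creates one item per symbol and per level. Theorem 3 also covers every $K$ and $W$, and it allows errors, logarithms and floors.
4. For arbitrary integer widths, knapsack algorithms take $\tilde O(n+W^2)$ time [14, 15]. For powers of two, Lemma 2 and Package-Merge examine on the order of $W$ items. To our knowledge, neither the sublinear dependence on $W$ in Theorem 1 nor its lower bound was known.

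## 5. NUMERICAL EXAMPLE

For widths $1,2,4,8$ and $B=16$, the construction behind Theorem 1b) gives the following curves, indexed by the logarithm of the width:

$$P_0(b)=b^2,\qquad P_1(1)=12,\quad P_1(2)=48,\qquad P_2(1)=32,\qquad P_3(1)=96.$$

*Table 1. Five optimal loadings with different values of $b_0$*

| $b_0$ | $b_1$ | $b_2$ | $b_3$ | Power |
|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 144 |
| 4 | 0 | 1 | 1 | 144 |
| 6 | 1 | 0 | 1 | 144 |
| 8 | 2 | 1 | 0 | 144 |
| 10 | 1 | 1 | 0 | 144 |

Lowering $P_0$ by $1/4$ at any one of these five points preserves convexity and makes that row the winner. Queries away from that point reveal nothing about the change. For $W=1,2,4,\dots$, the construction has $1,2,3,5,7,12,17,29,41,\dots$ such rows.

## 6. CONCLUSION

For widths that are powers of two, linear-time bit loading extends to systems with boundedly many distinct widths or with $W=O(N)$. In the worst case, and in the models considered, it extends no further. For general convex curves the number of queries grows with the exact exponent $\log_4(1+\sqrt2)$ in $W$, even when the Lagrangian minimizers are available. The lower bounds are asymptotic, and Theorem 1b) uses caps that grow with $W$. Systems with a few numerologies lie on the linear side of the boundary.

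## REFERENCES

1. Hatam, M. & Masnadi-Shirazi, M. A. (2015). A fast analytical method for optimum integer bit loading in OFDM systems. *Iranian Journal of Science and Technology, Transactions of Electrical Engineering*.
2. Campello, J. (1999). Practical bit loading for DMT. *Proc. IEEE International Conference on Communications*, pp. 801–805.
3. Frederickson, G. N. & Johnson, D. B. (1982). The complexity of selection and ranking in X+Y and matrices with sorted columns. *Journal of Computer and System Sciences*, Vol. 24, pp. 197–208.
4. Hatam, M. & Masnadi-Shirazi, M. A. (2016). A novel analytical integer optimization method for wavelet based subband coding. *RAIRO Operations Research*, Vol. 50, pp. 189–209.
5. Larmore, L. L. & Hirschberg, D. S. (1990). A fast algorithm for optimal length-limited Huffman codes. *Journal of the ACM*, Vol. 37, pp. 464–473.
6. Hartmann, M. & Olmstead, T. (1993). Solving sequential knapsack problems. *Operations Research Letters*, Vol. 13, pp. 225–232.
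7. Pochet, Y. & Weismantel, R. (1994). The sequential knapsack polytope. ZIB Report SC-94-30.
8. Belal, A. & Elmasry, A. (2006). Verification of minimum-redundancy prefix codes. *IEEE Transactions on Information Theory*, Vol. 52, pp. 1399–1404.
9. Belal, A. & Elmasry, A. Optimal prefix codes with fewer distinct codeword lengths are faster to construct. arXiv:cs/0509015.
10. Barbay, J. (2016). Optimal prefix free codes with partial sorting. arXiv:1602.00023.
11. Eisenbrand, F. & Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, Vol. 16.
12. Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. & Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences*, Vol. 7, pp. 448–461.
13. Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *Proc. 15th ACM STOC*, pp. 80–86.
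14. Bringmann, K. (2024). Knapsack with small items in near-quadratic time. *Proc. 56th ACM STOC*.
15. Jin, C. (2024). 0-1 knapsack in nearly quadratic time. *Proc. 56th ACM STOC*.

## APPENDIX A

### Proof of Lemma 1

The right side of (3), when finite, is the cost of a feasible set. It therefore suffices to find an optimal set of the form described by (3) whenever $F(w,y)<\infty$.

Among the optimal sets, let $S$ have the lexicographically largest incidence vector. A family of items of total width at least $w$ has a subfamily of total width exactly $w$, obtained by taking its items in decreasing order of width. Consequently:

> (E) There is no unchosen family that entirely precedes a chosen family, if both have total width at least $w$.

Indeed, exchanging subfamilies of width $w$ would not raise the cost and would increase the incidence vector.

Consider an item occupying $[a,a+w)$. Suppose $a+w\le y$ and the item is unchosen. Then the chosen items after it have total width at least $y-a\ge w$, contrary to (E).

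Suppose instead that $a>y$ and the item is chosen. Then the unchosen items before it have total width at least $a-(y-w)\ge w$, again contrary to (E). Only an item containing $y$ is undecided, which gives (3). ∎

### Proof of Lemma 2

An infeasible instance remains infeasible. Otherwise take $S$ as above, and let $G$ be the set of items that lie before $y$.

The total width of $S\setminus G$ exceeds that of $G\setminus S$ by a number in $[0,w)$. By (E), $G\setminus S$ has total width less than $w$. Hence $S\setminus G$ has total width less than $2w$.

Among the items of width $v$, both $S$ and $G$ are initial segments. Their lengths therefore differ by less than $2w/v$, so $S$ survives the reduction. Finally, $\sum_v4w/v<8w$. ∎

### Proof of Lemma 3

A *run* of a set is a maximal block of consecutive integers in it.

**a)** Let $\beta=2\rho-\frac83=0.4408\ldots$, and define

$$V(1)=1,\quad V(2)=\rho,\quad V(3)=\rho^2,\quad V(5)=\rho^3,\quad V(m)=\tfrac23m+\beta\ \text{ otherwise}.$$

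For every $m$ we have $\beta/2\le V(m)-\frac23m\le\beta$. Hence $V$ is increasing and subadditive.

Let $\Phi(X)$ be the sum of $V$ over the run lengths of $X$. Then $\Phi(X\cup X')\le\Phi(X)+\Phi(X')$, $|X|\le\frac32\Phi(X)$ and $\Phi(X_0)=1$. Since $R_I$ preserves unions, it suffices to prove

$$\Phi(R_I(S))\le\rho V(m)\tag{A1}$$

when $S$ is a progression of $m$ integers with difference 2.

Cut $S$ between $t$ and $t+2$ whenever none of $t,t+1,t+2$ belongs to $I$. For a resulting piece $t_1<\dots<t_k$, put $e=[t_1\in I]+[t_k\in I]$, where brackets denote indicators. Elements next to a cut are not in $I$. So the values of $e$ sum to $[\min S\in I]+[\max S\in I]\le2$.

We claim that the image of a piece is a block of $z$ consecutive integers, where

$$z\le(3k-1+e)/2.\tag{A2}$$

This is clear for $k=1$, so let $k\ge2$. The image of $t$ is the block from $\varphi_I(t)-[t\in I]$ to $\varphi_I(t)$, and both ends are nondecreasing in $t$. The lower end for $t+2$ minus the upper end for $t$ equals $2-|I\cap\{t,t+1,t+2\}|\le1$.

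The image of the piece is therefore a block, and $z=2k-1-a$ with $a=|I\cap(t_1,t_k)|$. Each of the $k-1$ triples meets $I$, so $2a+e\ge k-1$. This proves (A2).

Put $\kappa=2\rho/3=1.0358\ldots$ and $\theta=\rho\beta/2=\rho^2-2\kappa=0.3425\ldots$. Every piece satisfies

$$V(z)\le\kappa k+\theta e.\tag{A3}$$

There are three cases.

- For $k\ge3$, (A2) gives $V(z)\le k+(e-1)/3+\beta$. This equals $\kappa k+\theta e$ at $(k,e)=(3,0)$, and $\kappa>1$, $\theta>1/3$.
- For $k=2$, either $e=0$ and $V(z)\le\rho<2\kappa$, or $e\ge1$ and $V(z)\le\rho^2=2\kappa+\theta$.
- For $k=1$, either $e=0$ and $V(z)=1<\kappa$, or $e=2$ and $V(z)=\rho<\kappa+2\theta$.

Summing (A3) gives $\Phi(R_I(S))\le\kappa m+2\theta=\rho(\frac23m+\beta)$. This is (A1) unless $m\in\{1,2,3,5\}$. For these values we use (A2) directly.

- For $m=1$, the potential is at most $V(2)=\rho$.
- For $m=2$, it is at most $\max\{V(3),2\}=\rho^2$.
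- For $m=3$, it is at most $\max\{V(5),V(3)+1,3\}=\rho^3$.
- For $m=5$, suppose first that at most one end of $S$ is in $I$. Then (A3) gives the bound $5\kappa+\theta<5.53<\rho^4=5.828\ldots$. If both ends are in $I$, the piece sizes are $(5)$, $(2,3)$, $(3,2)$ or $(2,1,2)$. The first pattern gives at most $V(8)<5.78$. The next two give at most $V(3)+V(4)<5.53$. The last gives at most $2V(3)+1=\rho^4$.

This proves (A1).

**b)** For each run of $X_j$, put twice its first element into $I_j$. If the run has length 3 or 5, also put in twice its last element. Up to translation, the doubled runs are mapped as follows:

$$\{0\}\to\{-1,0\},\qquad\{0,2\}\to\{-1,0,1\},\qquad\{0,2,4\}\to\{-1,0,1,2,3\},$$
$$\{0,2,4,6,8\}\to\{-1,0,1\}\cup\{3\}\cup\{5,6,7\}.$$

Different doubled runs are at distance at least 4. Their images are then at distance at least 2 and do not merge. So the run lengths evolve by $1\to2\to3\to5\to(3,1,3)$.

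The numbers $A_j=|X_j|$ therefore begin $1,2,3,5$ and satisfy $A_{j+4}=2A_{j+2}+A_j$. Induction gives $A_j\ge\rho^j$. ∎

### Proof of Theorem 1

**a)** By Lemma 3, the total number of targets over all steps is $O(\rho^L)=O(W^\alpha)$. For each target $y$, we find how many items of each subchannel lie before $y$, by a standard search in sorted lists.

Keep an interval of undecided items in each subchannel. Take the middle item of each interval, and select the median of these items, weighted by the interval lengths. Compute the position of this item in the layout by one binary search per subchannel.

If the item lies before $y$, so do its predecessors. Otherwise none of its successors does. In either case at least a quarter of the undecided items are decided. There are $O(\log(2n))$ rounds, each costing $O(N\log(2n))$.

The item containing $y$ and the costs in (3) require $O(N)$ further value queries. The new targets form two sorted lists, so duplicates are removed by merging. Evaluating (3) from the narrowest width upward and tracing back the choices gives the loading.

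**b)** Index the subchannel of width $2^\ell$ by $\ell$, for $0\le\ell\le L$. Take $X_j$ and $I_j$ from Lemma 3b). By induction, $X_j\subseteq[1,2^j]$.

Set $P_0(b)=b^2$ and $u_0=4W$. Let $H_\ell(t)$ be the least power with which subchannels $0,\dots,\ell$ carry the rate $t2^\ell$. We define the other curves in turn and maintain the following invariant, which holds for $H_0=P_0$:

> $H_\ell$ has at least $4W/2^\ell$ increments. They are positive and nondecreasing, and no value occurs more than twice.

Given the invariant for $\ell-1$, the function $G(p)=H_{\ell-1}(2p)$ has at least $4W/2^\ell$ increments, and they satisfy $\gamma_1<\gamma_2<\cdots$. Let $I=I_{L-\ell}$, which is a set of even integers in $[2,2W/2^\ell]$. Set $u_\ell=|I|$, and give $P_\ell$ the distinct increments $\gamma_{\varphi_I(t)}$, $t\in I$. Then

$$H_\ell(t)=\min_p\{G(p)+P_\ell(t-p)\}.$$

The increments of $H_\ell$ are obtained by merging those of $G$ and $P_\ell$. Its $t$th increment is thus $\gamma_{\varphi_I(t)}$, and the invariant holds for $\ell$.

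The choice $p=\varphi_I(t)$ attains the minimum. If $t\in I$, the last increment can be taken from $P_\ell$ instead, so $p=\varphi_I(t)-1$ also attains it.

Start with $t=2$ at $\ell=L$ and descend, passing from $p$ to the index $2p$ at the next level. This shows that every $t\in2X_L$ is the value of $b_0$ in some optimal loading. There are $M\ge\rho^L=W^\alpha$ such values. Also $u_\ell\le W/2^\ell$ for $\ell\ge1$, so $n\le5W$.

For $t\in2X_L$, form *instance $t$* by lowering $P_0(t)$ by $1/4$. The curve remains increasing and convex, and every optimal loading now has $b_0=t$.

A value query distinguishes instance $t$ from the unperturbed instance only if it asks for $P_0(t)$. A Lagrangian query does so only if $-\lambda$ is within $1/4$ of $2t-1$ or $2t+1$. Since all the values $t$ are even, each query distinguishes at most one of the $M$ instances.

Fix the random choices of an algorithm that makes at most $q$ queries, and run it on the unperturbed instance. It can be correct on instance $t$ only if one of these queries distinguishes $t$, or if its output has $b_0=t$. So it is correct on at most $q+1$ instances. Averaging over the random choices gives $q+1\ge2M/3$. ∎

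### Proof of Theorem 2

**a)** Correctness follows from Lemmas 1 and 2, whose proofs apply to any list of items. The first reduction takes $O(n+W)$ operations.

A recursive call with parameter $w$ receives fewer than $32w$ items and does $O(w)$ work of its own. By Lemma 3 there are at most $3^d$ calls at depth $d$. Their total work is $\sum_dO(3^dW/4^d)=O(W)$.

**b)** Here $n=\Theta(N)$. We first show that steps of (3) involving at most $q$ targets in total, where $2\le q\le n$, can be carried out in time $O(n\log q)$.

Split the items into $q$ consecutive blocks of size $O(n/q)$. Keep a balanced tree over the blocks that stores the total width and cost of the remaining items. Deleting an item takes $O(\log q)$ time.

A descent in the tree, followed by selection or a scan in one block, takes $O(\log q+n/q)$ time. It finds the item containing a target, or the total width and cost of the remaining items that precede a given item. A sentinel marks the end of the layout, and targets that are negative or exceed its length are dropped.

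At width $w$, locate all targets and record these prefix totals. Delete the items of width $w$ and compute the same totals again. The differences are the numbers $mw$ and $c$ in (3). The whole process takes $O(n\log q)$ time. If $q>n$, Package-Merge solves the entire problem within the same bound.

Package-Merge itself gives $O(n\log n)$. Skipping the widths that do not occur leaves at most $2^K$ targets to process, which gives $O(nK)$.

It remains to obtain $O(n\log(2+W/n))$. By part a) we may assume $W>n$. Perform

$$j=\left\lceil\frac{\log(W/n)}{\log(2/\rho)}\right\rceil$$

steps, stopping earlier if no items remain. By Lemma 3 we can take $q=O(\rho^j)$, so these steps cost $O(nj)$. The remaining widths are at most $w=W/2^j$, and $qw=O(n)$.

We now apply Lemma 2 to all remaining targets together.

1. Locate the targets, and distribute the items among the gaps between them by binary search.
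2. Count the items by width and gap. Prefix sums give the number of items of each width before each target.
3. Split each width class at the $O(q)$ ranks that bound the retained ranges, and copy out each reduced instance.

This costs $O(n\log q+qw)$. Algorithm 1 then solves each reduced instance in $O(w)$ operations. The total is $O(nj)$, as required.

**c)** Any layout of $N'$ subchannels can be searched in $O(N')$ operations without listing its items, by a weighted form of the method of [1]. The $j$th item of subchannel $i$ has log-slope $\log C_i+j-1$. Solve

$$\sum_iw_i\min\{u_i,\max\{0,\tau-\log C_i\}\}=y$$

for $\tau$, by median search over the $2N'$ breakpoints.

The items of log-slope at most $\tau-1$ have total width at most $y$. Those of log-slope less than $\tau$ have total width at least $y$. So only log-slopes in $(\tau-1,\tau)$ are undecided, and each subchannel has at most one such item. Selection completes the search.

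Apply this search once to all subchannels and twice within each width class. This identifies the items kept by Lemma 2 in time $O(N)$. Listing them and running Algorithm 1 takes $O(W)$ more operations.

Alternatively, apply the search at each of the at most $2^K$ targets of (3), and obtain the costs from (2). This takes $O(2^KN)$ operations. In both methods every sign test or floor is applied to an affine function of the $C_i$ or of the $\log C_i$. ∎

### Proof of Lemma 4

A feasible loading that uses a padding subchannel, or has some $b_i\ge2$, costs at least $B+1$. Every other feasible loading costs $B+\eta\sum_iw_ix_ib_i<B+1$. Loadings of the second kind exist, as shown below, so only they can be optimal.

Suppose that $k_j$ subchannels of width $4^jg$ are loaded. Their least contribution to $\sum_iw_ix_ib_i$ is $g8^jT(k_j)$. The number of loaded free subchannels is $gt$, where $t=\sum_j4^j(1-k_j)$.

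Define $y_j=\sum_{i\ge j}4^{i-j}(1-k_i)$. Then $y_0=t$, $y_D=0$ and $y_j+k_j=4y_{j+1}+1$. Convexity of $T$ on the integers gives

$$T(y_j)+T(k_j)\ge T(2y_{j+1})+T(2y_{j+1}+1)=8T(y_{j+1})+1.$$

Multiplying by $8^j$ and summing yields

$$\sum_j8^jT(k_j)\ge\frac{8^D-1}{7}-T(t).$$

For every $t\in\{0,\dots,s\}$, equality is attained by $y_j=\lfloor t/2^j\rfloor$ and $k_j=4y_{j+1}+1-y_j$. These values satisfy $0\le k_j<2^{D-j}$.

The least contribution of $gt$ free subchannels is $gT(t)+\delta_t(\mathbf x)$. Adding the two contributions proves the lemma. ∎

### Proof of Theorem 3

**Removing floors.** Let $\mathbf C^0$ be the input obtained at $\eta=0$. Near $\mathbf C^0$, the value $\lfloor f(\mathbf C)\rfloor$ is determined by the sign of $f(\mathbf C)-f(\mathbf C^0)$. By induction on depth, a separable decision tree agrees near $\mathbf C^0$ with a finite ternary tree of no greater depth that uses only sign tests.

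Given a randomized algorithm of cost $h$, retain finitely many of its trees, with total probability at least $11/12$. Choose $\eta$ so small that all the retained trees can be replaced in this way.

**Bounded $\mu$.** Take unit widths and $B=\lfloor N/2\rfloor$. Let $B$ of the $C_i$ equal $1$, and let the others equal $1+\eta$. These $\binom NB$ inputs have distinct unique optima, and some retained tree is correct on more than half of them. Hence $3^h>\frac12\binom NB$, and $h=\Omega(N)$. Counting leaves gives the same bound for computation trees.

**Choice of parameters.** We may now assume that $\mu$ exceeds a large absolute constant. Set $D=\lfloor\mu\rfloor-6$, so that $r\le N/64$ and $r\le W/N$. Let $g$ be the largest power of two not exceeding $N/(2r)$. Then $g\ge32$.

The number $\nu=gs$ of free subchannels lies between $N/8$ and $N/2$. There are fewer than $2r$ wide subchannels, so the instance of Lemma 4 can be padded to exactly $N$ subchannels. It has $D+1\le K$ distinct widths, and the largest is $r^2g/4\le W$. It remains to prove a bound $\Omega(\nu\log s)$ in each model.

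**Randomized separable decision trees.** Let $\pi=(G_1,\dots,G_s)$ be an ordered partition of the free subchannels into groups of size $g$. There are $\nu!/(g!)^s\ge(s/\mathrm e)^\nu$ such partitions. Define the convex set

$$E_\pi=\Big\{\mathbf x:\ |x_i-m|<\tfrac13\text{ for }i\in G_m,\ \ \sum_{i\in G_m}x_i=gm\ \ (1\le m\le s)\Big\}.$$

Near $E_\pi$, the functions $\delta_1,\dots,\delta_s$ are affine, have independent linear parts, and vanish on $E_\pi$. Call a test *critical for $\pi$* if it vanishes identically on $E_\pi$.

Write a critical test as $\sum_i\psi_i(x_i)$ in the free parameters, absorbing the constants. Differentiating along $E_\pi$ gives $\psi_i'(x_i)=\psi_{i'}'(x_{i'})$ whenever $i$ and $i'$ are in the same group. Since $g\ge3$, we can vary $x_i$ while holding $x_{i'}$ fixed. By analyticity, each $\psi_i$ is therefore affine, with a slope that depends only on the group of $i$.

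Near $E_\pi$ the test consequently equals $\sum_tc_t\delta_t$ for some constants $c_t$. If it is nonzero, call the least $t$ with $c_t\ne0$ its *leading index*.

The retained trees contain finitely many tests, and the zeros of a noncritical test are nowhere dense in $E_\pi$. Choose a point of $E_\pi$ at which only critical tests vanish. Close to it, choose $\mathbf x^{\pi,0}$ with $\delta_t=\varepsilon^t$ for $1\le t\le s$. For each $t$, also choose $\mathbf x^{\pi,t}$ with the same values, except that $\delta_t=-\varepsilon^t$.

For small enough $\varepsilon>0$, a test can have different signs at $\mathbf x^{\pi,0}$ and $\mathbf x^{\pi,t}$ only if it is critical with leading index $t$.

By Lemma 4, the optimum uses no free subchannel at $\mathbf x^{\pi,0}$ and uses $gt$ of them at $\mathbf x^{\pi,t}$. With probability at least $\frac13-\frac1{12}=\frac14$, the random tree is retained and is correct at both points. So one fixed tree is correct at both points for at least a quarter of the pairs $(\pi,t)$.

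For at least one eighth of the partitions $\pi$, this holds for at least $s/8$ values of $t$. Call these partitions *good*. For a good $\pi$, the path of $\mathbf x^{\pi,0}$ contains critical tests with at least $s/8$ different leading indices. Their coefficient matrix thus has rank at least $s/8$.

Record this path together with the positions of its critical tests. There are at most $6^h$ possible records. A record divides the free subchannels into classes with identical columns in the coefficient matrix. There are $c\ge s/8$ classes, and each is a union of groups. Let their sizes be $ga_1,\dots,ga_c$.

To specify a partition with this record, first assign the $s$ group labels to the classes. Then give each subchannel one of the labels of its class. Since $a^a\le2^as^{a-1}$ for $1\le a\le s$, the number of possibilities is at most

$$s^s\prod_{j=1}^ca_j^{ga_j}\le s^s\,2^\nu s^{g(s-c)}\le2^\nu s^{15\nu/16}.$$

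Counting the good partitions gives

$$6^h\ge\frac18\left(\frac{s^{1/16}}{2\mathrm e}\right)^{\nu}.$$

Hence $h=\Omega(\nu\log s)$.

**Algebraic computation trees.** Fix $g/2$ free parameters at $\frac12$ and another $g/2$ at $s+\frac12$. Let $\mathbf x$ denote the remaining $d=g(s-1)$ parameters. Let $\mathbf x^*$ have $g$ entries equal to $t+\frac12$ for each $t=1,\dots,s-1$. Then every $\delta_t(\mathbf x^*)$ is zero. Using the Euclidean norm, define

$$Y=\Big\{\mathbf x\in[0,r]^d:\ \min_t\delta_t(\mathbf x)=0,\ \ \sum_ix_i=\sum_ix_i^*,\ \ \|\mathbf x\|^2=\|\mathbf x^*\|^2\Big\}.$$

By Lemma 4, membership in $Y$ can be decided by one bit loading computation and $O(N)$ further operations. We show that $\mathbf x^*$ is an isolated point of $Y$.

Suppose $\mathbf x^*+\mathbf z\in Y$ with $\mathbf z$ small. Call the coordinates where $x_i^*=t+\frac12$ *block $t$*. Let $Z_t$ be the sum of $\mathbf z$ over blocks $1,\dots,t$, so that $Z_0=Z_{s-1}=0$. Let $\sigma_t\ge0$ be the sum of the larger half of the entries of $\mathbf z$ in block $t$, minus the sum of the smaller half. Then

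$$2\delta_t+\sigma_t=Z_{t-1}+Z_t\qquad(1\le t\le s-1).$$

The norm condition and summation by parts give

$$\|\mathbf z\|^2=-2\langle\mathbf x^*,\mathbf z\rangle=2\sum_tZ_t=\sum_{t=1}^{s-1}(2\delta_t+\sigma_t).$$

All $\delta_t$ and $\sigma_t$ are nonnegative. So every $\sigma_t$ and every $Z_{t-1}+Z_t$ lies in $[0,\|\mathbf z\|^2]$. It follows that $|Z_t|\le s\|\mathbf z\|^2$, and that two entries of $\mathbf z$ in the same block differ by at most $\|\mathbf z\|^2$.

Thus $\|\mathbf z\|\le c'\|\mathbf z\|^2$ for a constant $c'$ that depends only on $g$ and $s$. For small $\mathbf z$ this forces $\mathbf z=0$.

By symmetry, every permutation of $\mathbf x^*$ is isolated in $Y$. So $Y$ has at least $((s-1)/\mathrm e)^d$ components, and Ben-Or's theorem gives depth $\Omega(\nu\log s)=\Omega(N\mu)$. ∎

Corollary 1 follows by combining Theorem 3 with parts b) and c) of Theorem 2.
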